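# Multivariate isotropic random fields on thin subsets of spheres: The critical dimension for learning Schoenberg matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multivariate isotropic Gaussian field on $\mathbb S^d$, $d\ge2$, is observed once, without noise, on a set that may have zero area. We ask whether its $n$th Schoenberg matrix $\mathbf B_n$ can be learned as $n\to\infty$. The critical dimension of the set turns out to be $(d+1)/2$, the exponent in Falconer's distance theorem. Suppose first that the covariance is drawn from a prior under which the matrices $(1+n)^{1+2\nu}\mathbf B_n$ are i.i.d. and positive definite, with finite variance and a density bounded below on some ball. If the set has upper box dimension below $(d+1)/2$, the posterior of $\mathbf B_n$ merges with its prior in total variation. If the set is uniformly non-flat and has Hausdorff dimension above $(d+1)/2$, the data remove a positive fraction of the prior variance. In every dimension between $(d+1)/2$ and $d$ there are sets on which they remove all of it. We then drop the prior and assume only a bound $\mathbf B_m=O(m^{-1-2\nu})$. Let two components be observed on non-flat Ahlfors regular sets, possibly disjoint, of dimensions $\alpha_1$ and $\alpha_2$. If $\alpha_1+\alpha_2>d+1$, the $n$th coefficient of their suitably tapered cross-covariance has normalized minimax risk $n^{-(\alpha_1+\alpha_2-d-1)/2+o(1)}$. Otherwise this risk stays bounded away from zero.

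**Keywords and phrases:** Distance set, fractal network, matrix-valued covariance function, minimax rate, nonparametric Bayes, sphere.

## 1. Introduction

This paper concerns inference on the covariance of a $k$-variate isotropic Gaussian field on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Global data often consist of one realization, recorded on a small part of the globe. Ships and satellites sample along curves. Ground stations are clustered at many scales: Lovejoy, Schertzer and Ladoy (1986) estimated the dimension of the world meteorological network at about $1.75$. Different variables may be recorded on different networks.

Alegría et al. (2021) proposed a nonparametric Bayesian model in which the Schoenberg matrices of the covariance are a priori independent. They studied its support and the existence and stability of the posterior. Their results leave open whether the posterior learns these matrices. Identifiability does not settle this. The law of the field on one great circle determines every $\mathbf B_n$, yet we shall see that one realization on that circle says asymptotically nothing about $\mathbf B_n$.

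When the whole sphere is observed, no fixed $\mathbf B_n$ can be recovered exactly, but the relative error is of order $n^{-(d-1)/2}$ (Marinucci and Peccati, 2011). For a sphere with a region removed, Baldi et al. (2009) estimate averages of the spectrum over bands of degrees. The preprint *Sample rates for covariance estimation on the sphere* (2026) gives minimax rates for one coefficient of a scalar field observed on a domain of $\mathbb S^2$. Cosmologists divide empirical correlations by the density of pairs and then taper them (Chon et al., 2004), and they know that missing separations obstruct the recovery of single multipoles (Mortlock, Challinor and Hobson, 2002). On a curve, the smoothness of the field can be estimated (Loh, 2015). We know of no earlier result on how thin the observation set can be when each degree has its own unknown.

The contributions are the following.

1. For priors with i.i.d. rescaled Schoenberg matrices, including the one fitted by Alegría et al. (2021), the posterior of $\mathbf B_n$ merges with its prior on every set of upper box dimension below $(d+1)/2$.
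2. Above that dimension, and under a non-flatness condition, the fraction of prior variance removed is asymptotically at least the fraction of distances that have positive density in the set. An explicit family of sets passes from no learning to complete learning at $(d+1)/2$.
3. For tapered coefficients we give a minimax lower bound for arbitrary observation sets. An estimator attains it, up to a factor $n^\varepsilon$, on non-flat regular sets. For cross-covariances the condition for learning is $\alpha_1+\alpha_2>d+1$.

Falconer (1985) proved that a set of dimension above $(d+1)/2$ has a distance set of positive measure. Mattila and Sjölin (1999) showed that its distances then have a continuous density. Falconer conjectured that $d/2$ suffices for positive measure, and OpenAI (2026) has announced a proof. In the statistical problem, $(d+1)/2$ cannot be lowered. Our estimator combines the Fourier argument of Falconer, Mattila and Sjölin with pair-density weighting and with differencing on irregular sets.

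Section 2 gives the background. Section 3 contains contributions 1 and 2, and Section 4 contains contribution 3. Section 5 concludes. All proofs are in the Appendix.

## 2. Background

### 2.1. Notation

Throughout, $d\ge2$ and $\lambda=(d-1)/2$. We write $\theta(x,y)$ for geodesic distance, $\mathrm{cap}(x,r)$ for a closed geodesic ball, and $\sigma$ for the uniform probability measure on $\mathbb S^d$. Under $\sigma\otimes\sigma$, the distance has density $s(\theta)\propto\sin^{d-1}\theta$.

Let $c_n(\theta)=C_n^\lambda(\cos\theta)/C_n^\lambda(1)$ be the normalized Gegenbauer polynomial. The spherical harmonics of degree $n$ form a space of dimension $h_n\asymp(1+n)^{2\lambda}$. The projection $\Pi_n$ of $L^2(\sigma)$ onto this space has kernel $h_nc_n(\theta(x,y))$. Constants implied by $\lesssim$ do not depend on degrees, frequencies or points.

### 2.2. Multivariate random fields on spheres

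Let $\mathbf Z=(Z_1,\dots,Z_k)$ be a centered Gaussian field with continuous isotropic covariance $\mathbf C$. Then (Yaglom, 1987)
$$\mathbf C(\theta)=\sum_{n\ge0}\mathbf B_nc_n(\theta),\qquad \mathbf B_n=h_n\int_0^\pi\mathbf C\,c_n\,s\,d\theta,$$
where the Schoenberg matrices $\mathbf B_n$ are positive semidefinite and summable. We fix $\nu>0$ and normalize them by
$$\mathbf B_n=a_n\beta_n,\qquad a_n=(1+n)^{-1-2\nu}.$$
Component $Z_i$ is observed without noise at every point of a nonempty set $E_i\subset\mathbb S^d$. We denote the data by $\mathcal Z$. By mean square continuity, countable dense subsets of the $E_i$ carry the same information.

### 2.3. Observation sets and their distances

Let $N_n(E)$ be the least number of caps of radius $1/n$ that cover $E$. The upper box dimension of $E$ is $\limsup\log N_n(E)/\log n$.

An *$\alpha$-measure* is a probability measure with $\mu(\mathrm{cap}(x,r))\lesssim r^\alpha$ for all $x$ and $r$. By Frostman's lemma, a compact set carries one for every $\alpha$ below its Hausdorff dimension. A compact set is *$\alpha$-regular* if it carries a measure with $\mu(\mathrm{cap}(x,r))\asymp r^\alpha$ for $x\in E$ and $r\le1$. In that case $N_n(E)\asymp n^\alpha$.

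A nonempty compact set $E$ is *diffuse* if there is $c>0$ with the following property:

> For every $x\in E$, $0<r\le1$ and unit vector $e\perp x$, some $z\in E\cap\mathrm{cap}(x,r)$ satisfies $|e\cdot z|\ge cr$.

This non-flatness condition comes from polynomial approximation on closed sets (Jonsson and Wallin, 1984; Wingren, 1988). Every $\alpha$-regular set with $\alpha>d-1$ is diffuse, because a slab of width $cr$ in a cap of radius $r$ has mass $O(c^{\alpha-d+1}r^\alpha)$.

The next statement is a two-set, spherical form of the Mattila–Sjölin theorem; see also Greenleaf, Iosevich and Taylor (2021).

**Proposition 1.** *Let $\mu_1$ be an $\alpha_1$-measure and $\mu_2$ an $\alpha_2$-measure, with $\alpha_1+\alpha_2>d+1$. Under $\mu_1\otimes\mu_2$, the distance $\theta(x,y)$ has a continuous density $w$ on $(0,\pi)$.*

Let $\mathcal D(E,F)=\{\theta(x,y):x\in E,\ y\in F\}$. Let $\mathcal D^\circ(E,F)$ be the union of the sets $\{w>0\}$, taken over all pairs of measures as in Proposition 1 that are carried by diffuse subsets of $E$ and $F$. This is an open subset of $\mathcal D(E,F)$. It is nonempty whenever $E$ and $F$ are diffuse and their Hausdorff dimensions add up to more than $d+1$.

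## 3. What the Bayesian spectral model learns

### 3.1. The prior

We use the following conditions.

- **P.1** The matrices $\beta_0,\beta_1,\dots$ are i.i.d. with law $\varpi$, are almost surely positive definite, and satisfy $\mathbb E\|\beta_0\|^2<\infty$.
- **P.2** On some open ball of symmetric matrices, $\varpi$ is bounded below by a positive multiple of Lebesgue measure.
- **P.3** For some $\zeta>0$, the total variation distance between $\varpi$ and its translate by a symmetric matrix $t$ is $O(\|t\|^\zeta)$.

The Gamma–Gaussian Cholesky prior in equation (30) of Alegría et al. (2021), without truncation, satisfies P.1 and P.2 with $\nu=1/2$. It also satisfies P.3. Indeed, the eigenvalues of $\beta_0$ lie in $[r,1/r]$ outside an event of probability $O(r^c)$, and on that region the gradient of the density is bounded by a power of $1/r$.

In this section, expectations refer to the joint law of the matrices and the data. Thus the true covariance is drawn from the prior.

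### 3.2. The critical dimension

Below the critical dimension no geometric assumption is needed.

**Theorem 2.** *Assume P.1 and P.2. If every $E_i$ has upper box dimension less than $(d+1)/2$, then*
$$\mathbb E\,\big\|\mathbb P(\beta_n\in\cdot\mid\mathcal Z)-\varpi\big\|_{TV}\longrightarrow0\qquad(n\to\infty).$$

So the data, although infinite in number and free of noise, leave the prior of $\mathbf B_n$ asymptotically unchanged. Above the critical dimension the situation is different. We write $|\cdot|$ for Lebesgue measure.

**Theorem 3.** *Assume P.1. For all $i,j\in\{1,\dots,k\}$,*
$$\limsup_{n\to\infty}\ \mathbb E\operatorname{Var}\big((\beta_n)_{ij}\mid\mathcal Z\big)\le\Big(1-\frac{|\mathcal D^\circ(E_i,E_j)|}{\pi}\Big)\operatorname{Var}\big((\beta_0)_{ij}\big).$$
*The factor in parentheses is less than one if $E_i$ and $E_j$ are diffuse and their Hausdorff dimensions add up to more than $d+1$.*

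If $\mathcal D^\circ(E_i,E_j)$ has full measure, the posterior therefore concentrates at the true value. Some condition on the distances is necessary for this.

**Proposition 4.** *Assume P.1 and P.3. If $\mathcal D(E_i,E_j)$ is not dense in $[0,\pi]$, then $\liminf_n\mathbb E\operatorname{Var}((\beta_n)_{ij}\mid\mathcal Z)>0$.*

The threshold is sharp on every sphere, even among sets that contain all distances.

**Corollary 5.** *Assume P.1 and P.2. For each $\alpha\in(1,d)$ there is a diffuse $\alpha$-regular set $E$, containing a great circle, such that the following holds when $E_1=\dots=E_k=E$.*

1. *If $\alpha<(d+1)/2$, the conclusion of Theorem 2 holds.*
2. *If $\alpha>(d+1)/2$, then $E$ carries an $\alpha$-measure whose distance density is positive on $(0,\pi)$, and $\mathbb E\|\beta_n-\mathbb E(\beta_n\mid\mathcal Z)\|^2\to0$.*

The exponent has a heuristic explanation. At resolution $1/n$ the set has $n^\alpha$ cells. A change of order one in $\beta_n$ changes the correlation between high-pass filtered values in two distant cells by about $n^{-1}n^{-\lambda}$. There are $n^{2\alpha}$ pairs of cells, so the information about $\beta_n$ is about $n^{2\alpha-d-1}$.

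## 4. Minimax rates

We now drop the prior. Let $\mathcal B$ be the class of all sequences of symmetric matrices with $0\le\beta_m\le2\,\mathbb I(k)$. No regularity in $m$ is assumed.

The law of the data depends on $\mathbf C$ only at distances that occur between observation points. It is therefore natural to consider the normalized coefficients of a tapered covariance,
$$\beta_n^g=\frac{h_n}{a_n}\int_0^\pi g\,\mathbf C\,c_n\,s\,d\theta,\qquad g\in C_c^\infty(0,\pi).$$
The choice $g\equiv1$ would give $\beta_n$. By (4) below, $\beta_n^g$ combines the matrices $\beta_{n+l}$ with weights that decay rapidly in $|l|$, uniformly in $n$. Tapering thus keeps a resolution of order one in the degree.

Fix $i$ and $j$, possibly equal, and define
$$\mathcal R_n(g)=\inf_{\hat\beta}\ \sup_{\beta\in\mathcal B}\Big(\mathbb E_\beta\big|\hat\beta(\mathcal Z)-(\beta_n^g)_{ij}\big|^2\Big)^{1/2}.$$

**Theorem 6.** *Let $g\equiv1$, or let $g\in C_c^\infty(0,\pi)$ be nonzero. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all sets $E_1,\dots,E_k$,*
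$$\mathcal R_n(g)\ge c\,\min\Big\{1,\ \frac{n^{(d+1)/2}}{\sqrt{N_n(E_i)N_n(E_j)}}\Big\}.$$

**Theorem 7.** *Let $F_1\subset E_i$ and $F_2\subset E_j$ be diffuse. Suppose that $F_u$ carries an $\alpha_u$-measure $\mu_u$, $u=1,2$, and that*
$$\gamma=\tfrac12(\alpha_1+\alpha_2-d-1)>0.$$
*Let $w$ be their distance density and let $g\in C_c^\infty(\{w>0\})$. Then, for every $\varepsilon>0$,*
$$\mathcal R_n(g)\lesssim n^{-\gamma+\varepsilon}.$$
*The bound is attained by a quadratic estimator that uses only the values of $Z_i$ and $Z_j$ on any given finite $n^{-1-\varepsilon}$-dense subsets of $F_1$ and $F_2$.*

Suppose that $E_i$ and $E_j$ are diffuse and regular, of dimensions $\alpha_1$ and $\alpha_2$. If $\gamma>0$, the two theorems give
$$\mathcal R_n(g)=n^{-\gamma+o(1)}$$
for every nonzero $g$ as in Theorem 7. If $\gamma\le0$, which includes the critical case, the risk is bounded away from zero, with or without a taper. For $\alpha_1=\alpha_2=d$ we recover the full-sphere exponent $(d-1)/2$.

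### 4.1. Illustrations

**Tracks and stations.** On $\mathbb S^2$ the critical dimension is $3/2$. A finite union of rectifiable tracks falls under Theorem 2. A regular set of dimension $1.75$ gives the rate $n^{-1/4+o(1)}$ for tapered coefficients.

**Different networks.** On $\mathbb S^2$, let $Z_1$ be observed on a cap and $Z_2$ on an $\alpha$-regular set, which may be far from the cap. Their suitably tapered cross-spectrum can be estimated with vanishing normalized risk exactly when $\alpha>1$. For $1<\alpha\le3/2$, the spectrum of $Z_2$ itself cannot.

**Finite networks.** With $N$ sites per component, Theorem 6 shows that $\mathcal R_n(g)\to0$ requires $N/n^{(d+1)/2}\to\infty$. By Theorem 7 and Corollary 5, $n^{(d+1)/2+\varepsilon}$ well placed sites suffice for every $g\in C_c^\infty(0,\pi)$.

## 5. Conclusion

Under the conditions above, the dimension of the observation set decides whether one realization is informative about a single high-degree Schoenberg matrix. Its distances govern whether learning can be complete. Positive area is not needed.

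Several questions remain open. The Bayesian results do not cover the critical dimension itself. They also do not decide whether the posterior concentrates when $\mathcal D$ is dense but $\mathcal D^\circ$ lacks full measure. The uniform upper bound loses a factor $n^\varepsilon$ and needs a taper that vanishes near $0$ and $\pi$. Finally, the positive results use noiseless data, whereas the negative results persist when independent noise is added.

## Appendix A: Proofs

### A.1. Harmonic analysis, and proof of Proposition 1

We use the following classical facts (Szegő, 1975, Chapters 4 and 7 and Section 8.21; Dai and Xu, 2013).

**(F1)** The function $c_m$ is a trigonometric polynomial of degree $m$ whose Fourier coefficients are nonnegative and sum to one. It satisfies $c_m(\pi-\theta)=(-1)^mc_m(\theta)$ and $|c_m(\theta)|\lesssim(m\sin\theta)^{-\lambda}$. Also $c_m(\theta)=\mathbb E(\cos\theta+\mathrm iU\sin\theta)^m$, where $U$ is one coordinate of a uniform point on $\mathbb S^{d-1}$.

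**(F2)** For every $K$, uniformly on compact subsets of $(0,\pi)$,
$$c_m(\theta)=\sum_{p<K}\kappa_{m,p}\operatorname{Re}\big(e^{\mathrm im\theta}b_p(\theta)\big)+O(m^{-\lambda-K}),$$
with smooth functions $b_p$ and numbers $|\kappa_{m,p}|\lesssim m^{-\lambda-p}$. To leading order,
$$(h_ms)^{1/2}c_m=(2/\pi)^{1/2}\cos\big((m+\lambda)\theta-\lambda\pi/2\big)+O(1/m).$$

**(F3)** A spherical polynomial $f$ of degree at most $m$ satisfies Bernstein's inequality $\|\nabla^pf\|\lesssim m^p\|f\|$, in $L^2$ and in $L^\infty$.

Functions compactly supported in $(0,\pi)$ are extended by zero to $\mathbb R/2\pi\mathbb Z$. We write $\hat\varphi(l)$ for Fourier coefficients and $\|\varphi\|_{\mathcal A}=\sum_l|\hat\varphi(l)|$. The exponent $K$ below is arbitrary, and implied constants may depend on it.

For $\chi\in C_c^\infty(0,\pi)$,
$$|\widehat{\chi c_m}(l)|\lesssim(1+m)^{-\lambda}\big(1+\big||l|-m\big|\big)^{-K}.\tag{1}$$
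For $|l|\le2m$, this follows from (F2) by integrating the main terms by parts. For $|l|>2m$, (F1) shows that $\widehat{\chi c_m}(l)$ is an average of the numbers $\hat\chi(l-l')$ with $|l'|\le m$, and these are $O(|l|^{-K-\lambda})$.

Write $\chi\varphi c_nc_m=\varphi\,(\chi c_n)(\tilde\chi c_m)$, where the cutoff $\tilde\chi$ equals one on the support of $\chi$. Expanding the three factors in Fourier series and using (1), we get
$$\sum_m(1+m)^\lambda\Big|\int\chi\varphi c_nc_m\,d\theta\Big|\lesssim n^{-\lambda}\|\varphi\|_{\mathcal A}.\tag{2}$$

For $g\in C_c^\infty(0,\pi)$ put $\Gamma_{nm}=h_n\int gc_nc_ms\,d\theta$, so that
$$\beta_n^g=\sum_m\frac{a_m}{a_n}\Gamma_{nm}\beta_m.\tag{3}$$
Then
$$\Big(\frac{a_m}{a_n}\Big)^{\pm1}|\Gamma_{nm}|\lesssim(1+|m-n|)^{-K},\qquad \Gamma_{n,n+l}\to g_l:=\frac1\pi\int_0^\pi g(\theta)\cos(l\theta)\,d\theta.\tag{4}$$
The bound follows from (1) and Parseval's identity, because $(1+m)/(1+n)$ and its inverse are at most $1+|m-n|$. The limit follows from the leading term in (F2) and the Riemann–Lebesgue lemma.

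We need Falconer's estimate for measures that may be atomic below a scale $\ell$.

**Lemma 8.** *Let $0\le\ell\le1$ and $0<\alpha_1,\alpha_2\le d$, and put $\alpha=(\alpha_1+\alpha_2)/2$. Let $\tau_1,\tau_2$ be signed measures with $|\tau_u|(\mathrm{cap}(x,r))\lesssim(r+\ell)^{\alpha_u}$. For $\Lambda\ge1$, spherical polynomials $f$ of degree at most $\Lambda$, and $\chi\in C_c^\infty(0,\pi)$, we have, uniformly in $\ell$,*
$$\int f^2\,d|\tau_u|\lesssim\Lambda^d(\Lambda^{-1}+\ell)^{\alpha_u}\|f\|_{L^2(\sigma)}^2,\tag{5}$$
$$\sum_{\Lambda\le|l|\le2\Lambda}\Big|\iint\chi(\theta)e^{\mathrm il\theta}\,d\tau_1d\tau_2\Big|\lesssim\Lambda^{d-\lambda}(\Lambda^{-1}+\ell)^{\alpha}.\tag{6}$$

*Proof.* Cover the sphere by caps of radius $1/\Lambda$ with bounded overlap. On each cap, Sobolev's inequality bounds $\sup f^2$ by a constant times $\Lambda^d\sum_{p\le d}\Lambda^{-2p}\int_{\rm cap}|\nabla^pf|^2d\sigma$. Summing over the caps and using (F3) gives (5).

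By duality and the Cauchy–Schwarz inequality, (5) implies
$$\sum_{m\le\Lambda}\|\Pi_m\tau_u\|^2\lesssim\Lambda^d(\Lambda^{-1}+\ell)^{\alpha_u}.\tag{7}$$
The left side of (6) equals $\iint\varphi(\theta)\,d\tau_1d\tau_2$, where $\varphi=\chi\sum_{\Lambda\le|l|\le2\Lambda}\epsilon_le^{\mathrm il\theta}$ for suitable $|\epsilon_l|=1$. This integral is
$$\sum_m\varphi_m\langle\Pi_m\tau_1,\Pi_m\tau_2\rangle,\qquad\varphi_m=\int\varphi c_ms\,d\theta.$$
By (1), $|\varphi_m|\lesssim\Lambda^{-\lambda}$ for $m\le4\Lambda$, and $|\varphi_m|\lesssim m^{-K}$ for $m>4\Lambda$. By (7), the first range contributes the right side of (6). The second contributes $O(\Lambda^{d-K})$, which is smaller. ∎

*Proof of Proposition 1.* The measures have no atoms, so $\theta\in(0,\pi)$ almost surely. With $\ell=0$, the right side of (6) is $\Lambda^{-\gamma}$, where $\gamma=\alpha-(d+1)/2>0$. Hence $\chi$ times the law of $\theta$ has an absolutely convergent Fourier series, for every $\chi$. More precisely,
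$$\sum_l(1+|l|)^{\gamma'}|\widehat{\chi w}(l)|<\infty\qquad(0\le\gamma'<\gamma).\tag{8}$$
∎

### A.2. Restriction to a thin set

Put $\Phi_x=\sum_m(a_mh_m)^{1/2}c_m(\theta(x,\cdot))\in L^2(\sigma)$. Then $\langle\Phi_x,\Pi_m\Phi_y\rangle=a_mc_m(\theta(x,y))$. Let $P_E$ be the orthogonal projection onto the closed span of $\{\Phi_x:x\in E\}$.

The covariance of the data is the quadratic form $\Sigma(\beta)$ obtained by restricting $\sum_m\beta_m\otimes\Pi_m$ to $\bigoplus_i\operatorname{span}\{\Phi_x:x\in E_i\}$. Write $\mathbb P_\beta$ for the law of the data. If $\Sigma(\beta)\ge c>0$, then
$$\|\mathbb P_\beta-\mathbb P_{\beta'}\|_{TV}\le\frac{3}{2c}\,\|\Sigma(\beta')-\Sigma(\beta)\|_{HS}.\tag{9}$$
For finitely many observations this follows from Theorem 1.1 of Devroye, Mehrabian and Reddad (2018), which bounds the distance by $\frac32\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{HS}$. The general case follows by taking the supremum over finite subsets.

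The next lemma bounds such norms by extending a kernel off the observation set. This device is classical in the study of equivalent Gaussian measures (Skorokhod and Yadrenko, 1973).

**Lemma 9.** *Let $(\delta_m)$ be bounded and let $\psi=\sum_m\delta_m(a_m/a_n)c_m$. Put $p_0=\lceil\nu+d/2\rceil$. Suppose that $\psi(\theta(x,y))$ is smooth and that $|\nabla_x^p\nabla_y^{p'}\psi|\le Qn^{p+p'}$ for $p,p'\le2p_0$. Then, uniformly over all sets $E$ and $F$,*
$$\Big\|P_E\Big(\sum_m\delta_m\Pi_m\Big)P_F\Big\|_{HS}\lesssim\frac Qn\sqrt{N_n(E)N_n(F)}.$$

*Proof.* Choose a smooth function $\rho_E$ that equals one on $E$, vanishes at distance more than $2/n$ from $E$, and satisfies $|\nabla^p\rho_E|\lesssim n^p$. Its support has measure $O(n^{-d}N_n(E))$. Choose $\rho_F$ likewise, and put
$$G(x,y)=a_n\rho_E(x)\rho_F(y)\psi(\theta(x,y)).$$
The operator $W=\sum_m(h_m/a_m)^{1/2}\Pi_m$ satisfies $\langle\Phi_x,Wf\rangle=f(x)$ for smooth $f$. Let $\Psi$ be the integral operator with kernel $(W\otimes W)G$. Then $\langle\Phi_x,\Psi\Phi_y\rangle=G(x,y)$, and on $E\times F$ this equals $\langle\Phi_x,\sum_m\delta_m\Pi_m\Phi_y\rangle$. The operator in the statement is therefore $P_E\Psi P_F$, and it suffices to bound $\|\Psi\|_{HS}$.

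The eigenvalues of $W$ are of order $(1+m)^{\nu+d/2}$. Up to a constant, they are dominated by those of $n^{\nu+d/2}(1-\Delta/n^2)^{p_0}$, where $\Delta$ is the Laplace–Beltrami operator. Hence
$$\|\Psi\|_{HS}\lesssim n^{2\nu+d}\,a_nQ\,n^{-d}\sqrt{N_n(E)N_n(F)}.$$
Since $n^{2\nu}a_n\le1/n$, the lemma follows. ∎

### A.3. Proof of Theorem 2

Adding observations can only increase the quantity in the theorem. So we let every component be observed on $E=\bigcup_iE_i$. Choose $\alpha<1+\lambda$ with $N_n(E)\lesssim n^\alpha$, and then $\eta\in(0,1/2)$ with
$$\alpha-1-\lambda+2\lambda\eta\le-\eta.$$
Put $A_m=P_E\Pi_mP_E$. These operators are nonnegative, they sum to the identity on the range of $P_E$, and $\Sigma(\beta)=\sum_m\beta_m\otimes A_m$.

*Step 1: neighboring degrees can imitate degree $n$ on $E$.* Fix an integer $K\ge\lambda/\eta$ and $q\in(0,1)$, and let $M=\lceil n^\eta\rceil$. Consider the blocks
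$$I_p=\{n+4pM+2l:0\le l<M\},\qquad p=1,\dots,K.$$
Let $\mathcal G$ be a set of degrees containing at least $qM/2$ elements of each block. Form $\lceil qM/2\rceil$ disjoint $K$-tuples in $\mathcal G$, each with one element from every block.

The elements of a tuple are at least $2M$ apart and lie within $O(M)$ of $n$. Their Lagrange weights for extrapolation to $n$ are therefore $O(1)$. Averaging over the tuples gives weights $t_m$, supported on $\mathcal G\cap\bigcup_pI_p$, such that
$$|t_m|\lesssim1/M,\qquad\sum_mt_mP(m)=P(n)\quad\text{for polynomials }P\text{ of degree less than }K.$$

Let $\psi=c_n-\sum_mt_mc_m$. For complex $|z|\le1$, Taylor's formula at $z=1$ gives
$$z^{m-n}=\sum_{p<K}\binom{m-n}{p}(z-1)^p+O\big((M|z-1|)^K\big)$$
for $m$ in the blocks. Thus $|z^n-\sum_mt_mz^m|\lesssim(M|z-1|)^K$. The integral formula in (F1) now gives $|\psi(\theta)|\lesssim n^{-\eta K}\le n^{-\lambda}$ for $\theta\le n^{-2\eta}$. All degrees involved have the same parity, so this also holds for $\pi-\theta\le n^{-2\eta}$. For the remaining $\theta$, (F1) gives $|\psi|\lesssim n^{-\lambda(1-2\eta)}$.

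The kernel $\psi$ has degree $O(n)$ in each variable. By (F3), Lemma 9 applies with $Q\lesssim n^{-\lambda(1-2\eta)}$, and yields
$$\Big\|A_n-\sum_mt_m\frac{a_n}{a_m}A_m\Big\|_{HS}\lesssim n^{-\eta}.\tag{10}$$
The sum in (10) has operator norm $O(1/M)$, because $A_m\ge0$ and $\sum_mA_m=1$. Consequently
$$\|A_n\|\lesssim n^{-\eta}.\tag{11}$$

*Step 2: the random covariance is bounded below.* By P.2 we can write $\varpi=q\varpi_1+(1-q)\varpi_2$ for some $q\in(0,1)$, where $\varpi_1$ has density $f^2$ and $f$ is smooth with compact support in the positive definite cone. Generate $\beta$ using i.i.d. Bernoulli$(q)$ labels $\xi_m$, drawing $\beta_m$ from $\varpi_1$ when $\xi_m=1$. For those $m$, $\beta_m\ge c_1\mathbb I(k)$ with a constant $c_1>0$.

For dyadic $\Lambda$, the sum $X_\Lambda=\sum_{\Lambda\le m<2\Lambda}(\xi_m-q)A_m$ acts on a space of dimension $O(\Lambda^d)$. By (11), $v=\|\sum_{\Lambda\le m<2\Lambda}A_m^2\|\lesssim\Lambda^{-\eta}$. The matrix Hoeffding inequality (Tropp, 2012, Theorem 1.3) gives
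$$\mathbb P(\|X_\Lambda\|>t)\lesssim\Lambda^de^{-t^2/(8v)}.$$
Take $t=\Lambda^{-\eta/4}$. By the Borel–Cantelli lemma, there is almost surely a dyadic $m_0$ with $\sum_{\Lambda\ge m_0}\|X_\Lambda\|\le q/2$. Hence
$$\sum_{m<m_0}A_m+\sum_{m\ge m_0}\xi_mA_m\ge q/2.$$
Let $c_*>0$ be the minimum of $c_1$ and the eigenvalues of $\beta_0,\dots,\beta_{m_0-1}$. By (11), almost surely, for all large $n$,
$$\sum_{m\ne n}\beta_m\otimes A_m\ge c_*q/4.\tag{12}$$

*Step 3: a change of $\beta_n$ can be hidden in its neighbors.* Fix positive definite matrices $b$ and $b'$. Let $\mathbb Q_{n,b}$ be the law of the data given $\beta_n=b$.

With probability tending to one, $\mathcal G=\{m:\xi_m=1\}$ meets the requirement of Step 1. On that event choose the weights $t_m$ as a function of the labels in the blocks. Otherwise set $t_m=0$. Replace $\beta_n$ by $b$, and define a second sequence by
$$\beta'_n=b',\qquad\beta'_m=\beta_m-t_m\frac{a_n}{a_m}(b'-b)\quad(m\ne n).$$
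Its terms are positive definite for large $n$. The difference $\Sigma(\beta')-\Sigma(\beta)$ is the tensor product of $b'-b$ with the operator in (10). By (9), (10), (12) and bounded convergence,
$$\mathbb E\|\mathbb P_\beta-\mathbb P_{\beta'}\|_{TV}\to0.$$

Given the labels, the sequence $(\beta'_m)_{m\ne n}$ is obtained by translating at most $KM$ independent $\varpi_1$-variables, each by $O(1/M)$. Since $f$ is smooth, each translation contributes $O(M^{-2})$ to the squared Hellinger distance. The law of this sequence is therefore within $O(M^{-1/2})$ of the prior in total variation. It follows that $\|\mathbb Q_{n,b}-\mathbb Q_{n,b'}\|_{TV}\to0$.

The quantity in the theorem is the total variation distance between the law of $(\beta_n,\mathcal Z)$ and the product of its marginals. It is at most
$$\iint\|\mathbb Q_{n,b}-\mathbb Q_{n,b'}\|_{TV}\,\varpi(db)\,\varpi(db'),$$
which tends to zero by bounded convergence. ∎

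### A.4. Proofs of Theorem 6 and Proposition 4

Let $\mathbf J$ be the symmetric matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Given $g\in C_c^\infty(0,\pi)$, put $\delta_m=(a_n/a_m)\Gamma_{mn}$. Replacing each $\beta_m$ by $\beta_m+t\delta_m\mathbf J$ adds $ta_ngc_n\mathbf J$ to $\mathbf C$. By (4),
$$|\delta_m|\lesssim(1+|m-n|)^{-K},\qquad\delta_n\to g_0.\tag{13}$$

*Proof of Theorem 6.* Compare $\beta_m=\mathbb I(k)$ with $\beta'_m=\mathbb I(k)+t\delta_m\mathbf J$. Both sequences belong to $\mathcal B$ when $t$ is below a small constant, and $\Sigma(\beta)$ is the identity.

By (1), the $p$th derivative of $gc_n$ is $O(n^{p-\lambda})$. The distance function is smooth where $g\ne0$, with bounded derivatives. So Lemma 9 applies to $\psi=gc_n$ with $Q\lesssim n^{-\lambda}$, and (9) gives
$$\|\mathbb P_\beta-\mathbb P_{\beta'}\|_{TV}\lesssim t\,n^{-(d+1)/2}\sqrt{N_n(E_i)N_n(E_j)}.$$
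Take $t$ to be a small multiple of the minimum in the theorem, so that this distance is at most $1/2$. The two values of $(\beta_n^g)_{ij}$ differ by
$$th_n\int g^2c_n^2s\,d\theta=t\Big(\frac1\pi\int g^2d\theta+o(1)\Big).$$
Le Cam's two-point bound gives the result. For the untapered coefficient, perturb with any fixed nonzero $g\ge0$. The two values of $(\beta_n)_{ij}$ then differ by $t(g_0+o(1))$. ∎

*Proof of Proposition 4.* Take a nonzero $g\ge0$ supported in an open interval that misses $\mathcal D(E_i,E_j)$. The perturbation then leaves the law of the data unchanged.

By P.3 and (13), there is $t>0$, independent of $n$, such that the prior and its translate by $(t\delta_m\mathbf J)_m$ are within $1/2$ in total variation. We can thus couple two copies of $(\beta,\mathcal Z)$ so that, with probability at least $1/2$, the data coincide while the values of $(\beta_n)_{ij}$ differ by $t\delta_n$. Every estimator, including the posterior mean, therefore has mean squared error at least $t^2\delta_n^2/8$. Since $\delta_n\to g_0>0$, the claim follows. ∎

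### A.5. Proof of Theorem 7

Fix $0<\eta<\min(1,\gamma,\varepsilon/2)$, and put
$$\alpha=\tfrac12(\alpha_1+\alpha_2),\qquad\ell=n^{-1-\eta},\qquad m_1=n^{1+\eta/2}.$$
In factors written $n^{O(\eta)}$, the constant in the exponent depends only on $d$ and $\nu$. We use a large integer $R$, chosen after $\eta$. A term is *negligible* if it can be made smaller than any prescribed power of $1/n$ by taking $R$ large. Throughout, $n$ is large.

*Step 1: an isotropic filter that can be evaluated on the data.* The low degrees have far larger variance than degree $n$ and must be filtered out. Fix an integer $\varrho$ with $4\varrho>2d+2\nu$, and define
$$D=1-\Big(1-\Big(\frac{-\Delta}{n(n+d-1)}\Big)^{\varrho}\Big)^d.$$
This differential operator has order $2\varrho d$. It multiplies harmonics of degree $m$ by a number $D_m$, and
$$|D_m|\lesssim(m/n)^{2\varrho}\ \ (m\le n),\qquad|D_m|\lesssim n^{O(\eta)}\ \ (m\le m_1),\qquad|D_m^2-1|\lesssim n^{-d}(1+|m-n|)^{O(1)}.\tag{14}$$

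Let $F$ be $F_1$ or $F_2$, and let $S\subset F$ be the given finite subset, which is $o(\ell)$-dense. We construct a difference formula
$$Lf(x)=\sum_{b=1}^{b_0}v_b(x)f(z_b(x)),\qquad x\in F,$$
where $b_0$ depends only on $R$ and $d$, the nodes $z_b(x)$ lie in $S\cap\mathrm{cap}(x,\ell)$, and $|v_b(x)|\lesssim n^{O(\eta)}$.

Use orthogonal projection onto $x^\perp$ as a chart at $x$. We claim that every polynomial $P$ of degree less than $R$ in this chart satisfies
$$\sup_{|y|\le\ell}|P(y)|\lesssim\max_{S\cap\mathrm{cap}(x,\ell)}|P|.\tag{15}$$
This is a version of the Markov inequality of Wingren (1988); here is a proof. If it fails, rescale a sequence of counterexamples by $1/\ell$, with $n\to\infty$. Along a subsequence, the rescaled sets $F\cap\mathrm{cap}(x,\ell)$ converge in the Hausdorff metric to a compact set $F_\infty\subset\mathbb R^d$ containing $0$. The normalized polynomials converge to some $P\ne0$, which vanishes at all points of $F_\infty$ in the open unit ball.

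Diffuseness passes to the limit. For each such point $y$, each unit vector $e$ and each small $r$, some $y'\in F_\infty$ satisfies $|y'-y|\le r$ and $|e\cdot(y'-y)|\ge cr$. Hence $\nabla P$ vanishes at the same points. By iteration all derivatives of $P$ vanish at $0$, a contradiction. This proves (15).

Choose nodes in $S\cap\mathrm{cap}(x,\ell)$ that maximize the absolute Vandermonde determinant for polynomials of degree less than $R$. The maximum is nonzero by (15). Break ties by a fixed ordering, so that the nodes are Borel functions of $x$. By maximality, the Lagrange polynomials are bounded by one on $S\cap\mathrm{cap}(x,\ell)$. By (15), their derivatives of order $p$ at $x$ are $O(\ell^{-p})$.

Let $v_b(x)$ be the value at $x$ of $D$ applied to the $b$th Lagrange polynomial. Then $|v_b|\lesssim(n\ell)^{-2\varrho d}=n^{O(\eta)}$. The functionals $Lf(x)$ and $Df(x)$ agree on chart polynomials of degree less than $R$. For $R>2\varrho d$, Taylor's formula and (F3) show that, for spherical polynomials $f$ of degree at most $m_1$,
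$$|Lf(x)-Df(x)|\lesssim n^{O(\eta)}(m_1\ell)^R\|f\|_\infty.\tag{16}$$
Since $m_1\ell=n^{-\eta/2}$, the factor multiplying $\|f\|_\infty$ is negligible. We use the same letter $L$ for the formulas on $F_1$ and on $F_2$.

*Step 2: the estimator.* Choose $\chi\in C_c^\infty(\{w>0\})$ with $0\le\chi\le1$ and $\chi=1$ on the support of $g$. The function $\chi w+1-\chi$ is positive on the circle. By (8), its Fourier coefficients are summable against the weight $(1+|l|)^{\gamma-\eta}$. By Wiener's lemma for polynomial weights (Gelfand, Raikov and Shilov, 1964), its reciprocal has the same property. Hence so does $g/w=g/(\chi w+1-\chi)$.

Let $G_n$ be the Fourier partial sum of order $n$ of $g/w$. Then
$$\|G_n\|_{\mathcal A}\lesssim1,\qquad\|\chi wG_n-g\|_{\mathcal A}\lesssim n^{-\gamma+\eta}.\tag{17}$$
Define $T=h_n\,s\,c_n\,\chi\,G_n$, which satisfies $\sup|T|\lesssim n^\lambda$. The estimator is
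$$\hat\beta=\frac1{a_n}\iint T(\theta(x,y))\,LZ_i(x)\,LZ_j(y)\,d\mu_1(x)\,d\mu_2(y).$$
Its mean is $\sum_m(a_m/a_n)\tilde\Gamma_{nm}(\beta_m)_{ij}$, where
$$\tilde\Gamma_{nm}=\iint T\cdot(L\otimes L)c_m\,d\mu_1d\mu_2.$$
In view of (3), the bias is controlled by the following bound, which Steps 3 and 4 establish:
$$\sum_m\frac{a_m}{a_n}\,|\tilde\Gamma_{nm}-\Gamma_{nm}|\lesssim n^{-\gamma+O(\eta)}.\tag{18}$$

*Step 3: degrees $m\le m_1$.* Apply (16) in each variable. Up to a uniformly negligible error, $(L\otimes L)c_m=D_m^2c_m$, and so
$$\tilde\Gamma_{nm}=D_m^2\int Tc_mw\,d\theta=D_m^2\Gamma_{nm}+D_m^2h_n\int(\chi wG_n-g)\,s\,c_nc_m\,d\theta.$$
By (4) and (14), replacing $D_m^2\Gamma_{nm}$ by $\Gamma_{nm}$ contributes $O(n^{-d})$ to (18), and $d>\gamma$. By (14) and the choice of $\varrho$,
$$\frac{a_m}{a_n}D_m^2h_n\lesssim n^{\lambda+O(\eta)}(1+m)^\lambda.$$
By (2) and (17), the integral term therefore contributes $O(n^{-\gamma+O(\eta)})$.

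*Step 4: degrees $m>m_1$.* By (4), the terms $\Gamma_{nm}$ contribute negligibly. The terms $\tilde\Gamma_{nm}$ represent aliasing, since $L$ no longer approximates $D$.

Let $T^{(p)}$ be the $p$th derivative of $T$ with respect to $\cos\theta$. The norm $\|\varphi\|_{n,K}=\sum_l(1+|l|/n)^K|\hat\varphi(l)|$ is submultiplicative. So (1) and (17) give
$$\|T^{(p)}\|_{n,K}\lesssim n^{\lambda+p}.$$

Fix a pair of nodes $z=z_b(x)$ and $\tilde z=z_{b'}(y)$. Expand $T$, as a function of $x\cdot y$, to order $R$ about $z\cdot\tilde z$. The remainder is $O(n^\lambda(n\ell)^R)$, and its total contribution to (18) is negligible. The increment is
$$x\cdot y-z\cdot\tilde z=(x-z)\cdot y+z\cdot(y-\tilde z).$$
It equals $\ell$ times a sum of $2(d+1)$ products of a bounded function of $x$ and a bounded function of $y$.

Apart from the remainder, $\tilde\Gamma_{nm}$ is thus a sum of boundedly many terms
$$n^{O(\eta)}\iint\varphi(\theta)c_m(\theta)\,d\tau_1d\tau_2,$$
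in which $\varphi$, $\tau_1$ and $\tau_2$ do not depend on $m$. Here $\varphi=\ell^pT^{(p)}$, so $\|\varphi\|_{n,K}\lesssim n^\lambda$. Each $\tau_u$ is the image, under a node map, of a measure with bounded density with respect to $\mu_u$. Node maps move points by at most $\ell$, so Lemma 8 applies.

Let $\tilde\chi\in C_c^\infty(0,\pi)$ equal one on the support of $\chi$, and put $\omega(l)=\iint\tilde\chi(\theta)e^{\mathrm il\theta}d\tau_1d\tau_2$. Then $|\omega|\lesssim1$, and
$$\iint\varphi c_m\,d\tau_1d\tau_2=\sum_{l,l'}\hat\varphi(l')\,\widehat{\tilde\chi c_m}(l)\,\omega(l+l').$$
Sum the absolute values over $\Lambda<m\le2\Lambda$, where $\Lambda\ge m_1$.

The terms with $|l|\notin[\Lambda/2,4\Lambda]$ contribute less than any power of $1/\Lambda$, by (1). So do the terms with $|l'|>\Lambda/4$, by the bound on $\|\varphi\|_{n,K}$ and the inequality $n/\Lambda\le\Lambda^{-\eta/3}$.

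In the other terms $\Lambda/4\le|l+l'|\le5\Lambda$. Also $\sum_m|\widehat{\tilde\chi c_m}(l)|\lesssim\Lambda^{-\lambda}$, and $\Lambda^{-1}+\ell\le2/n$. By (6), these terms add up to at most a constant times
$$n^\lambda\cdot\Lambda^{-\lambda}\cdot\Lambda^{d-\lambda}n^{-\alpha}=n^{\lambda-\alpha}\Lambda.$$
Multiplying by $a_m/a_n\lesssim(n/\Lambda)^{1+2\nu}$ gives $n^{-\gamma}(n/\Lambda)^{2\nu}$. Summing over $\Lambda=m_1,2m_1,4m_1,\dots$ completes the proof of (18).

*Step 5: the variance.* On $L^2(\mu_u)$ define the nonnegative operators
$$H_{u,m}=\frac{a_m}{h_m}L\Pi_mL^*,\qquad H_u=\sum_mH_{u,m}.$$
Consider a dyadic block of degrees of size $\Lambda$, on which $a_m/h_m\asymp\Lambda^{-d-2\nu}$.

Below $m_1$, (16) lets us replace $L$ by $D$ with negligible error. Then (5), with $\ell=0$, bounds the norm of the block by a constant times $\Lambda^{-\alpha_u-2\nu}\max D_m^2$. Above $m_1$, apply (5) to the images of $\mu_u$ under the node maps. This bounds the norm of the block by a constant times $n^{-\alpha_u+O(\eta)}\Lambda^{-2\nu}$. Summing over the blocks and using (14), we obtain
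$$\|H_u\|\lesssim n^{-\alpha_u-2\nu+O(\eta)}.$$

Regard $T$ as an integral operator from $L^2(\mu_2)$ to $L^2(\mu_1)$, so that $\|T\|_{HS}\lesssim n^\lambda$. The variance of a quadratic form in independent standard Gaussian variables is at most twice its squared Hilbert–Schmidt norm. Therefore
$$\operatorname{Var}_\beta(\hat\beta)\le\frac2{a_n^2}\sum_{m,m'}(\beta_m)_{ii}(\beta_{m'})_{jj}\operatorname{tr}\big(H_{1,m}TH_{2,m'}T^*\big).\tag{19}$$
Every trace is nonnegative. The coefficients of the products $(\beta_m)_{ii}(\beta_{m'})_{jj}$ add up to at most
$$2a_n^{-2}\|H_1\|\,\|H_2\|\,\|T\|_{HS}^2\lesssim n^{2+2\lambda-2\alpha+O(\eta)}=n^{-2\gamma+O(\eta)}.\tag{20}$$

By (18)–(20), the root mean squared error is $O(n^{-\gamma+O(\eta)})$, uniformly over $\mathcal B$. Taking $\eta$ small enough proves the theorem. ∎

### A.6. Proof of Theorem 3

Under P.1, the estimator of Section A.5 satisfies $\hat\beta-(\beta_n^g)_{ij}\to0$ in mean square under the joint law. For the bias, use (18) and Minkowski's inequality. For the variance, use (19), (20) and the bound $\mathbb E(\beta_m)_{ii}(\beta_{m'})_{jj}\le\mathbb E\|\beta_0\|^2$.

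Now let $g\in C_c^\infty(\mathcal D^\circ(E_i,E_j))$. A partition of unity writes $g$ as a finite sum of functions, each covered by Theorem 7. Let $\hat\beta$ be the sum of the corresponding estimators. By (3), (4) and dominated convergence,
$$\hat\beta-\sum_{l\ge-n}g_l\,(\beta_{n+l})_{ij}\longrightarrow0\quad\text{in mean square}.$$
The expected posterior variance is at most $\operatorname{Var}((\beta_n)_{ij}-\hat\beta)$. By independence and Parseval's identity, this variance converges to
$$\operatorname{Var}\big((\beta_0)_{ij}\big)\sum_{l\in\mathbb Z}(1_{\{l=0\}}-g_l)^2=\operatorname{Var}\big((\beta_0)_{ij}\big)\,\frac1\pi\int_0^\pi(1-g)^2\,d\theta.$$
Let $g$ increase to the indicator of $\mathcal D^\circ(E_i,E_j)$. This gives the inequality. The last assertion follows from Frostman's lemma and Proposition 1. ∎

### A.7. Proof of Corollary 5

Let $F\subset\mathbb R^{d-1}$ be a product of $d-1$ self-similar Cantor sets, each of dimension $(\alpha-1)/(d-1)$. Scale and place it so that it contains $0$ and lies in the ball of radius $1/2$. Define
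$$E=\Big\{\big(v,\sqrt{1-|v|^2}\cos\phi,\sqrt{1-|v|^2}\sin\phi\big):v\in F,\ \phi\in\mathbb R\Big\}.$$
This is a diffeomorphic image of the product of $F$ and a circle. It is therefore $\alpha$-regular, with the image $\mu$ of the natural product measure. The slice $v=0$ is a great circle.

From any point of $E$, and at any small scale $r$, one can move within $E$ by an amount comparable to $r$ in each of the $d$ coordinates separately. Hence $E$ is diffuse. Part 1 follows from Theorem 2.

For part 2, draw $x$ and $y$ independently from $\mu$, and condition on their coordinates $v,v'\in F$. Then
$$x\cdot y=v\cdot v'+\sqrt{(1-|v|^2)(1-|v'|^2)}\,\cos\phi,$$
with $\phi$ uniform. Fix a compact interval $I\subset(0,\pi)$. When $v$ and $v'$ are close enough to $0$, the conditional density of $\theta$ is bounded below on $I$. This event has positive probability. The continuous density $w$ is therefore positive on $(0,\pi)$, and Theorem 3 applies to every entry of $\beta_n$. ∎
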